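# Sharp Utility Bounds for Sum Query Auditing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online auditor answers sum queries about $n$ private values and denies those that threaten privacy. For independent uniformly random queries under classical compromise, Nabar et al. placed the expected time to the first denial between $n/5$ and $n+\log n+O(1)$. Using recent singularity estimates for random matrices, we show that it equals $n-(1/6+o(1))n^42^{-n}$.

Our main result is that nearly all of this utility survives a much stronger privacy requirement. Let the values be independent and uniform in $[0,1]$, and declare a breach if any value can be confined to an interval shorter than $\sigma$, where $(\ln n)^{15}/n\le\sigma\le1$. For $\sigma=1$, the attacker may not rule out any value for any individual. For any vanishing breach probability that is at least inverse polynomial, we give a simulatable auditor whose first denial on uniformly random queries comes, with high probability, at time
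$$n-(1+o(1))\,(6/\pi)^{1/3}(\sigma n)^{2/3}.$$
No auditor with vanishing breach probability improves the second term, including its constant. We make no claim about running time.

## 1. INTRODUCTION

Suppose that a hospital stores a sensitive number $x_i$ for each of its $n$ patients and lets researchers ask for sums $\sum_{i\in Q}x_i$. Enough such sums determine the individual values. The hospital therefore runs an *auditor*, which either answers a query truthfully or denies it. The auditor is useful only if denials are postponed for a long time.

Nabar, Marthi, Kenthapadi, Mishra and Motwani [11] measured this *utility* by $T_{\rm denial}$, the index of the first denied query when the query sets are independent uniform subsets of $\{1,\dots,n\}$. They worked under *classical compromise*, where a breach means that some $x_i$ is determined exactly. Their Theorems 8 and 9 give
$$n/5\le E[T_{\rm denial}]\le n+\log n+O(1).$$
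They also asked how soon after the first denial the answered queries reach rank $n-1$. We improve their result in two ways, keeping their query model.

First, we determine the expectation under classical compromise, including its exponentially small correction. For every fixed $\epsilon>0$ it is $n-(n^4/6+O(n^{2+\epsilon}))2^{-n}$. The rank is already $n-1$ at the first denial, except with probability $O(n^32^{-n})$.

Second, we strengthen the privacy requirement. Real data is bounded, and an attacker who knows the bounds can confine a value to a short interval before he can determine it. Rank estimates do not tell us when this happens. For data uniform in $[0,1]^n$ we find this time sharply, for all interval lengths from $(\ln n)^{15}/n$ to $1$. In particular, an auditor can answer all but about $1.24\,n^{2/3}$ of the first $n$ queries while, with high probability, every value in $[0,1]$ remains possible for every individual. The constant is optimal.

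Section 2 reviews earlier work and the tools we use. Sections 3 and 4 treat classical and interval compromise, and Section 5 concludes. Two lemmas are proved in the appendix.

## 2. BACKGROUND

### 2.1 Related Work

The classical sum auditor is due to Chin and Ozsoyoglu [3]. Simulatability was introduced in [9], and our auditor follows the rule used there: deny when the conditional probability of a breach is too large. Interval-based inference was studied algorithmically in [10]. We know of no earlier utility threshold for it.

Results on random matrices already improve [11] implicitly. With a union bound, the theorem of Kahn, Komlós and Szemerédi [8] gives $T_{\rm denial}=n$ except with exponentially small probability, and Tikhomirov [16] gives the rate $(1/2+o(1))^n$. The strongest estimates we use are those of Xie [17] and of Hu, Song and Wu [6], which give $E[T_{\rm denial}]=n+O(n^42^{-n})$ in the same way. Theorem 1 identifies the correction. It is a short deduction, and the hard work behind it is theirs.

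The closest result to Section 4 is that of Powell and Whitehouse [13]. They bound the error of consistent reconstruction from $n$ measurements in dimension $d$ on the scale $d^{3/2}/n$, for independent directions uniform on the sphere. We meet the same scale. Our directions come from the kernel of a 0/1 matrix and are dependent, and we need matching bounds with the exact constant.

Phase transitions for random convex programs are studied in [1, 4]. Oymak and Tropp [12] prove that they are universal up to an error $o(n)$, which is too coarse for a kernel of dimension $O(n^{2/3})$. We borrow from [12] the strategy of smoothing, comparing with a Gaussian matrix, and treating large coordinates separately. Our interpolation follows Carmona and Hu [2], and applying Gordon's inequality to both a primal and a dual problem is standard [15]. What makes these methods precise enough here is a reduction to the few records near the ends of $[0,1]$.

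### 2.2 Preliminaries

**Queries:** The query vectors $v_1,v_2,\dots$ are independent and uniform in $\{0,1\}^n$, and $A_m$ is the matrix with rows $v_1,\dots,v_m$. The classical auditor first denies at time
$$T_0=\min\{m:\ e_i\in\operatorname{span}(v_1,\dots,v_m)\text{ for some }i\}.$$

**Interval Compromise:** Let $x$ be uniform in $[0,1]^n$ and independent of the random queries. If $A$ is the matrix of answered queries, the *feasible interval* of record $i$ is
$$F_i=\{y_i:\ y\in[0,1]^n,\ Ay=Ax\}.$$
A *$\sigma$-compromise* occurs if some $F_i$ has length less than $\sigma$. An auditor is *$(\sigma,\delta)$-private* if, against every attacker, its answers ever cause a $\sigma$-compromise with probability at most $\delta$. It is *simulatable* if its decisions depend only on the queries and the earlier answers.

**Notation:** We write $\ell=\ln n$ and take $n$ large. A probability is *negligible* if it is $O(n^{-K})$ for every fixed $K$. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible. Norms are Euclidean or operator norms unless marked. A *random sign* vector or matrix has independent uniform $\pm1$ entries.

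**Known Results:** We use the following, along with the Chernoff, McDiarmid and Gaussian concentration inequalities.

- **(F1)** [17, Theorem 7] For $1\le k\le n-1$, $k$ independent random sign vectors in $\mathbb R^n$ are dependent with probability $2\binom k22^{-n}+O(2^{-n}e^{-cn})$, for an absolute $c>0$.
- **(F2)** [6, Corollary 1.2] For fixed $0<\epsilon<1$, $A_n$ is singular with probability $(n^2+O(n^{1+\epsilon}))2^{-n}$.
- **(F3)** [7] $A_n$ has corank at least 2 with probability $(1/2+o(1))^{2n}$.
- **(F4)** [14, Theorem 2.1] For a fixed matrix $H$ and a random sign vector $\xi$,
$$\Pr\{\,|\,\|H\xi\|-\|H\|_{HS}|>s\|H\|\,\}\le2e^{-cs^2}.$$
In particular, $|\langle b,\xi\rangle|\le\ell\|b\|$ w.o.p. for fixed $b$.
- **(F5)** [5] Let $X_{ab},Y_{ab}$ be finite centered Gaussian arrays with $EX_{ab}X_{a'b'}\ge EY_{ab}Y_{a'b'}$, with equality when $a=a'$. For all constants $c_{ab}$,
$$E\min_a\max_b(X_{ab}+c_{ab})\ge E\min_a\max_b(Y_{ab}+c_{ab}).$$

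## 3. UTILITY UNDER CLASSICAL COMPROMISE

Early denials turn out to be caused mostly by two queries that differ in a single record.

**THEOREM 1.** *There is an absolute $c>0$ such that, uniformly for $1\le m\le n-2$,*
$$\Pr\{T_0\le m\}=n\binom{m+1}2 2^{-n}+O(2^{-n}e^{-cn}).$$
*For every fixed $0<\epsilon<1$,*
$$\Pr\{T_0\ne n\}=\Big(\frac{n^3}2+O(n^{2+\epsilon})\Big)2^{-n},\qquad E[T_0]=n-\Big(\frac{n^4}6+O(n^{2+\epsilon})\Big)2^{-n}.$$

PROOF. Put $v_0=0$, let $m\le n-1$, and write $k=\binom{m+1}2$. If two of $v_0,\dots,v_m$ differ in exactly one coordinate, then $T_0\le m$. This is a union of $nk$ events of probability $2^{-n}$, any two of which are independent or disjoint. Hence
$$\Pr\{T_0\le m\}\ge nk2^{-n}-n^2k^24^{-n}.\tag{1}$$

Let $\mathcal D_i$ be the event that the rows of $A_m$ become dependent when column $i$ is deleted. Then $\{T_0\le m\}\subseteq\bigcup_i\mathcal D_i$. Let $\mathcal Q$ be the event that two of $v_0,\dots,v_m$ coincide. It is contained in every $\mathcal D_i$, and $\Pr\{\mathcal Q\}=k2^{-n}+O(n^44^{-n})$.

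Suppose $m\le n-2$. Take an $(m+1)\times n$ random sign matrix, change signs to make its first row and column all ones, and subtract the first row from the others. This shows that its rows are dependent with probability $\Pr\{\mathcal D_i\}$. By (F1),
$$\Pr\{\mathcal D_i\setminus\mathcal Q\}=k2^{-n}+O(2^{-n}e^{-cn}).$$
Given $v_a=v_b$ with $a<b$, we can discard $v_b$, and the remaining queries are independent and uniform. Therefore
$$\Pr\{\mathcal Q,\ T_0\le m\}\le k2^{-n}\cdot n\Pr\{\mathcal D_1\}=O(n^54^{-n}).$$
Summing over $i$ and decreasing $c$ gives the upper bound matching (1).

Suppose $m=n-1$. By (F2), $\Pr\{\mathcal D_i\}=(2n^2+O(n^{1+\epsilon}))2^{-n}$. Let $\mathcal C_i\subseteq\mathcal D_i$ be the event that, among the columns other than $i$, one is zero or two are equal. The event $\mathcal Q\cup\mathcal C_i$ is a union of $k$ events of probability $2^{-n}$ and $k$ events of probability $2^{1-n}$. Any two of them hold together with probability $O(4^{-n})$. Thus
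$$\Pr\{\mathcal D_i\setminus(\mathcal Q\cup\mathcal C_i)\}=(n^2/2+O(n^{1+\epsilon}))2^{-n}.$$
The event $\mathcal Q\cup\bigcup_i\mathcal C_i$ has probability $O(n^22^{-n})$. Together with (1), this gives
$$\Pr\{T_0\le n-1\}=(nk+O(n^{2+\epsilon}))2^{-n}.$$

Finally, a proper subspace contains at most half of $\{0,1\}^n$. Until the rank is full, each query therefore raises it with probability at least $1/2$. By (F2) and (F3),
$$E(T_0-n)_+\le2E[\operatorname{corank}A_n]=O(n^22^{-n}).\tag{2}$$
This also bounds $\Pr\{T_0>n\}$. The expectation follows from
$$E[T_0]=n-\sum_{m=1}^{n-1}\Pr\{T_0\le m\}+E(T_0-n)_+$$
and $\sum_{m=1}^{n-1}\binom{m+1}2=\binom{n+1}3$. □

If $T_0=n$ and $A_n$ is nonsingular, the answered queries have rank $n-1$ at the first denial. This fails with probability $O(n^32^{-n})$, which answers the question from [11].

## 4. UTILITY UNDER INTERVAL COMPROMISE

### 4.1 The Auditor

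Our auditor answers any query in the span of those already answered. For any other query, it computes the probability $p$ that the answer would cause a $\sigma$-compromise, for a dataset uniform among those consistent with the past answers. It denies exactly when $p>\delta/n$. Let $T_\sigma$ be the time of its first denial on random queries.

**THEOREM 2.** *Fix $0<\epsilon<1$ and $K>0$. Let the data be uniform in $[0,1]^n$, let $\ell^{15}/n\le\sigma\le1$ and $n^{-K}\le\delta<1$, and put*
$$d_\sigma=(6/\pi)^{1/3}(\sigma n)^{2/3}.$$

*(a) The auditor above is simulatable and $(\sigma,\delta)$-private, and $T_\sigma>n-(1+\epsilon)d_\sigma$ w.o.p.*

*(b) On random queries, every $(\sigma,\delta)$-private auditor, simulatable or not, has $T_{\rm denial}\le n-(1-\epsilon)d_\sigma$, except with probability $\delta$ plus a negligible term.*

*(c) If $\delta\to0$, then $E[T_\sigma]=n-(1+o(1))d_\sigma$.*

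A classical compromise is also a $\sigma$-compromise, so $T_\sigma\le T_0$. Part (a) thus strengthens both the privacy guarantee and the number of answers in Theorem 8 of [11].

The proof rests on finding how far one record can move while the others compensate. Define its *reach* in each direction after $m$ answers by
$$R_i^\pm=\sup\{\pm u_i:\ A_mu=0,\ \ x_j+u_j\in[0,1]\text{ for all }j\ne i\}.$$
Then $F_i=[x_i-R_i^-,\,x_i+R_i^+]\cap[0,1]$.

**THEOREM 3.** *Fix $\epsilon>0$, let $x$ be uniform in $[0,1]^n$, and let $m=n-d$ with $\ell^9\le d\le3n^{2/3}$. W.o.p., uniformly in $d$, all $2n$ reaches satisfy*
$$\Big|\frac{nR_i^\pm}{d^{3/2}}-\sqrt{\frac\pi6}\Big|\le\epsilon.$$

PROOF OF THEOREM 2. The rule uses only the queries and past answers, so it is simulatable. It follows that, given the transcript, $x$ is uniform among the consistent datasets. At most $n$ answered queries raise the rank, and each causes a compromise with conditional probability at most $\delta/n$. This proves privacy.

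Let $\mathcal B_t$ be the event that the true answers to the first $t$ random queries cause a $\sigma$-compromise. These events increase with $t$. Note that $\sqrt{\pi/6}\,d_\sigma^{3/2}/n=\sigma$ and $d_\sigma\ge\ell^{10}$.

For (a), take $m=n-\lfloor(1+\epsilon)d_\sigma\rfloor$. By Theorem 3, w.o.p. every reach is at least $\sigma$, and then every $F_i$ has length at least $\sigma$. So $\Pr\{\mathcal B_m\}$ is negligible. A first denial at time $t$ requires that $\mathcal B_t$ have conditional probability above $\delta/n$, given $t$ queries and $t-1$ answers. Markov's inequality gives
$$\Pr\{T_\sigma\le m\}\le n^2\delta^{-1}\Pr\{\mathcal B_m\},$$
which is negligible.

For (b), take $m=n-\lceil(1-\epsilon)d_\sigma\rceil$. W.o.p. some $x_i$ is at most $\ell^2/n=o(\sigma)$. By Theorem 3, its feasible interval w.o.p. has length at most $x_i+R_i^+<\sigma$. So $\mathcal B_m$ holds w.o.p., and a private auditor answers all $m$ queries with probability at most $\delta+\Pr\{\mathcal B_m^c\}$.

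For (c), the lower bound follows from (a). With $m$ as in (b),
$$E[T_\sigma]\le m+(n-m)\Pr\{T_\sigma>m\}+E(T_0-n)_+.$$
Apply (b) and (2), and let $\epsilon\to0$. □

The rest of this section proves Theorem 3. By permuting records and replacing $x_j$ with $1-x_j$, all reaches have the same law. It suffices to treat $R_n^+$.

### 4.2 Reduction to Records Near the Boundary

**Passing to signs:** Put $M=m+1$. Let $\xi_0,\dots,\xi_n\in\mathbb R^M$ be independent random sign vectors, with coordinates indexed by $0,\dots,m$. Set
$$\eta_j=\xi_j(0)\xi_0(0),\qquad A_{kj}=\tfrac12\big(1-\eta_j\xi_j(k)\xi_0(k)\big)\quad(k,j\ge1).$$
Then $A$ has the law of $A_m$. Eliminating $u_0$ shows that $\sum_{j=0}^nu_j\xi_j=0$ for some $u_0$ exactly when $(\eta_ju_j)_{j\ge1}\in\ker A$.

The interval $\eta_j[-x_j,1-x_j]$ equals $\pm[s_j-1,s_j]$, where $s_j$ is uniform in $[0,1/2]$ and the sign is uniform. These variables are independent of each other and of the $\xi$'s. Absorb the signs into $\xi_1,\dots,\xi_{n-1}$ and write $\xi=\xi_n$. Then $(n/d)R_n^+$ has the law of
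$$\rho=\sup\Big\{t:\ t\xi=\sum_{j=0}^{n-1}u_j\xi_j,\quad u_0\in\mathbb R,\quad z_j-\frac nd\le u_j\le z_j\ \ (1\le j<n)\Big\},$$
where the $z_j$ are independent and uniform in $[0,n/(2d)]$. Put $\kappa_*=\sqrt{\pi/6}$. We must show that w.o.p. $\rho\ge\kappa\sqrt d$ for each fixed $0<\kappa<\kappa_*$, and $\rho\le\kappa\sqrt d$ for each fixed $\kappa>\kappa_*$.

**Boundary records:** Let
$$L=\ell^4,\qquad S=\{1\le j<n:\ z_j\le L\},\qquad N=|S|,\qquad B=\{0,\dots,n-1\}\setminus S.$$
For a standard normal $\gamma$, put $\psi(z)=E(\gamma-z)_+^2$ and
$$c_0=2\int_0^\infty\psi(z)\,dz=\tfrac23E\gamma_+^3=\tfrac23\sqrt{2/\pi}.$$
Chernoff bounds show that w.o.p., for any fixed finite set of values $y>0$,
$$N=(2+o(1))Ld,\qquad\sum_{j\in S}\psi(yz_j)=(c_0/y+o(1))d.\tag{3}$$
We condition on $z$ satisfying (3). The values of $y$ used below depend only on $\kappa$. Note that $\sqrt N=o(d)$ and $N=o(n^{0.7})$.

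Let $W$ be the orthogonal complement of $\{\xi_j:j\in B\}$, let $\Pi$ be the projection onto $W$, and put $D=M-|B|=N-d+1$.

**LEMMA 1.** *W.o.p. the vectors $\xi_j$, $j\in B$, are independent, so that $\dim W=D$. Moreover, if $(b_j)_{j\in B}$ is their dual basis in $W^\perp$, then w.o.p. for all $k$ and $j$,*
$$\|\Pi e_k\|\le n^{-1/8},\qquad\|b_j\|\le2/\sqrt N,\qquad\|b_j\|_\infty\le4\ell n^{-1/8}/N.$$

We also condition on vectors $(\xi_j)_{j\in B}$ with these properties. The next lemma transfers Gordon's inequality to the remaining columns.

**LEMMA 2.** *Let $\Xi$ be an $M\times N'$ random sign matrix with $N'\le N$, and fix $\xi\in\{\pm1\}^M$. Fix nonempty compact sets $\Theta$ and $\mathcal U$ such that:*

- *$\Theta\subset\mathbb R^M$ consists of unit vectors with $\|\theta\|_\infty\le2n^{-1/8}$, and is covered by at most $n^{2N}$ subspaces of dimension at most $2N$;*
- *$\mathcal U\subset\mathbb R^{N'}\times\mathbb R$ consists of pairs $(u,t)$ with $\|u\|^2+t^2\le4N$ and $\|u\|_\infty\le\ell^7$.*

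*Let $\operatorname{val}$ denote either $\min_\Theta\max_{\mathcal U}$ or $\min_{\mathcal U}\max_\Theta$. Except with probability $\exp(-d/(5\ell^6))$,*
$$\operatorname{val}\,\langle\theta,\Xi u-t\xi\rangle\ \ge\ E\operatorname{val}\big[\langle h,u\rangle+\langle\theta,\|u\|g-t\xi\rangle\big]-O(d/\ell),\tag{4}$$
*where $g\in\mathbb R^M$ and $h\in\mathbb R^{N'}$ are independent standard Gaussian vectors.*

Both lemmas are proved in the appendix. We write $V$ for the expectation in (4).

### 4.3 Lower Bound on the Reach

Fix $0<\kappa<\kappa_*$ and put $t_0=\kappa\sqrt d$. By (F4) we may also condition on $\xi$ with
$$\|\Pi\xi\|\le\sqrt D+\ell,\qquad\max_{j\in B}|\langle b_j,\xi\rangle|\le2\ell/\sqrt N.$$
Let $\Xi$ have columns $\xi_j$, $j\in S$. Put $I_j=[-L,z_j]$ for $j\in S$ and $I_j=[-L,L]$ for $j\in B$. These intervals respect the constraints defining $\rho$. It therefore suffices to show that $t_0\xi$ lies in the zonotope $Z=\sum_{j=0}^{n-1}I_j\xi_j$.

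**A separating vector:** Suppose $t_0\xi\notin Z$. Then some unit vector $\theta$ satisfies
$$L\sum_{j\in B}|w_j|+\max_{u\in\prod_{j\in S}I_j}\langle\theta,\Xi u\rangle<t_0\langle\theta,\xi\rangle,\qquad\text{where } w_j=\langle\theta,\xi_j\rangle.\tag{5}$$
We can choose $\theta$ so that at most $N+1$ of the $w_j$ are nonzero. If $\xi$ is outside the span of $Z$, take $\theta$ orthogonal to that span. Otherwise take the normal, within the span, to a facet separating $t_0\xi$ from $Z$. This normal is orthogonal to at least $\dim Z-1\ge n-N-1$ of the $n$ generators.

We have $\theta=\Pi\theta+\sum_{j\in B}w_jb_j$. The maximum in (5) is nonnegative, so
$$L\|w\|_1\le\sqrt d\,\big(2\sqrt N+2\ell\|w\|_1/\sqrt N\big).$$
Hence $\|w\|_1\le\Lambda:=4\sqrt{dN}/L=O(d/\ell^2)$.

Let $\Theta$ be the set of all unit vectors whose coefficients $(w_j)_{j\in B}$ have at most $N+1$ nonzero entries and satisfy $\|w\|_1\le\Lambda$. This set does not depend on $\Xi$. It is covered by $\binom{|B|}{N+1}$ subspaces of dimension $D+N+1\le2N$. By Lemma 1, its elements satisfy
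$$\|\theta\|_\infty\le n^{-1/8}(1+4\ell\Lambda/N)\le2n^{-1/8}.$$
Let
$$\mathcal U=\Big\{(u,t_0):\ u\in\prod_{j\in S}I_j,\ \ \|u\|^2+t_0^2\le4N\Big\}.$$
Inequality (5) makes $\min_\Theta\max_{\mathcal U}\langle\theta,\Xi u-t\xi\rangle$ negative. By Lemma 2, this has negligible probability provided that $V=\Omega(d)$.

**The Gaussian problem:** Put $r=\sqrt{\pi/2}$ and choose $u_j=\min(rh_j,z_j)$. W.o.p. $(u,t_0)\in\mathcal U$. The exceptional event changes the expectations below by $o(1)$, since all second moments involved are polynomial in $n$.

Write $Y=\|u\|g-t_0\xi$. For every $\theta\in\Theta$,
$$\langle\theta,Y\rangle\ge-\|\Pi Y\|-\Lambda\max_{j\in B}|\langle b_j,Y\rangle|.$$
The maximum has expectation $O(\sqrt\ell)$, so the last term contributes $o(d)$. For the first term we use
$$\|\Pi Y\|\le\frac{\|\Pi Y\|^2}{2rD}+\frac{rD}2,\qquad E_g\|\Pi Y\|^2\le D\big(\|u\|^2+\kappa^2d+o(d)\big).$$
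Consequently,
$$\begin{aligned}2rV&\ge E\big[2r\langle h,u\rangle-\|u\|^2\big]-r^2D-\kappa^2d-o(d)\\&=r^2(N-D)-E\|rh-u\|^2-\kappa^2d-o(d).\end{aligned}$$
By (3), $E\|rh-u\|^2=r^2\sum_{j\in S}\psi(z_j/r)=(c_0r^3+o(1))d$. Since $N-D=d-1$ and $r^2-c_0r^3=\pi/6$,
$$2rV\ge(\kappa_*^2-\kappa^2-o(1))d.$$
Thus $\rho\ge\kappa\sqrt d$ w.o.p.

### 4.4 Upper Bound on the Reach

Fix $\kappa>\kappa_*$ and again put $t_0=\kappa\sqrt d$. Here $\xi$ has not been conditioned on. Suppose $\rho>t_0$. By convexity there is $u\in\mathbb R^S$ with
$$-n/d\le u_j\le z_j,\qquad\Pi\Big(\sum_{j\in S}u_j\xi_j-t_0\xi\Big)=0.$$

**Removing large coordinates:** Repeatedly delete a coordinate with
$$u_j^2>\ell^{14}(\|u\|^2+t_0^2)/N,$$
where the norm is over the coordinates still present. Each deletion multiplies $\|u\|^2+t_0^2$ by at most $1-\ell^{14}/N$. This quantity starts below $n^3$ and stays above 1. So the final set $J$ of deleted coordinates has
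$$|J|\le3N/\ell^{13}\le7d/\ell^9.$$
There are $\exp(O(d/\ell^8))$ sets of this size.

For such a set $J$, let $W_J=W\cap\{\xi_j:j\in J\}^\perp$, with projection $\Pi_J$ and unit sphere $\Theta$. Let $\Xi$ have columns $\xi_j$, $j\in S\setminus J$, and let
$$\mathcal U=\{(u,yt_0):\ y\ge0,\ \ u_j\le yz_j\ (j\in S\setminus J),\ \ \|u\|^2+y^2t_0^2=N,\ \ \|u\|_\infty\le\ell^7\}.$$
Rescaling what remains of our vector gives a point of $\mathcal U$ with $\Pi_J(\Xi u-t\xi)=0$. Hence
$$\min_{\mathcal U}\max_\Theta\langle\theta,\Xi u-t\xi\rangle=0.\tag{6}$$
It suffices to show that, for each fixed $J$, (6) has probability $\exp(-\Omega(d/\ell^6))$. The union over $J$ is then negligible, because $d\ge\ell^9$.

**The Gaussian problem:** Fix $J$ and condition on $(\xi_j)_{j\in J}$. Then $\dim W_J=N-d+o(d)$. Apply (F4) with $s=d/(\ell\sqrt N)$. Except with probability $\exp(-\Omega(d/\ell^6))$,
$$\|\Pi_J\xi\|^2=N-d+o(d).$$
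Condition on such a $\xi$. Since $W_J\subseteq W$, Lemma 1 shows that Lemma 2 applies. It remains to prove $V=\Omega(d)$. Replacing $h$ with $-h$, we have
$$V=E\min_{\mathcal U}\big[\,\|\Pi_J(\|u\|g-t\xi)\|-\langle h,u\rangle\big].$$

Put
$$\mathcal E=\big|\|\Pi_Jg\|^2-(N-d)\big|+\big|\|\Pi_J\xi\|^2-(N-d)\big|+|\langle g,\Pi_J\xi\rangle|.$$
Then $E[\mathcal E]=o(d)+O(\sqrt N)=o(d)$. Since $\|u\|^2+t^2=N$ on $\mathcal U$, expanding the square gives $\|\Pi_J(\|u\|g-t\xi)\|^2\ge N(N-d-\mathcal E)$. Therefore
$$\|\Pi_J(\|u\|g-t\xi)\|\ge\sqrt{N(N-d)}-2\mathcal E=N-d/2-o(d)-2\mathcal E.$$
Next put $\Psi(y)=\sum_{j\in S\setminus J}(h_j-yz_j)_+^2$. For $(u,yt_0)\in\mathcal U$,
$$-2\langle h,u\rangle=\|h-u\|^2-\|h\|^2-\|u\|^2\ge\Psi(y)-\|h\|^2-N+\kappa^2y^2d.$$
Adding these bounds and using $E\|h\|^2\le N$, we obtain
$$2V\ge E\inf_{y\ge0}\big[\kappa^2y^2d+\Psi(y)\big]-d-o(d).\tag{7}$$

Elementary calculus gives
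$$\min_{y>0}(\kappa^2y^2+c_0/y)=3(c_0\kappa/2)^{2/3}=(\kappa/\kappa_*)^{2/3}.$$
Choose $0<\alpha<1$ so that this is at least $1+2\alpha$. Choose a fixed grid $0=y_0<\dots<y_p=2/\kappa$ with $\kappa^2(y_s^2-y_{s-1}^2)\le\alpha$.

The function $\Psi$ is nonincreasing. On $[y_{s-1},y_s]$, the bracket in (7) is thus at least $(\kappa^2y_s^2-\alpha)d+\Psi(y_s)$. Beyond $y_p$ it is at least $4d$. For $s\ge1$, (3) and the bound $\operatorname{Var}\Psi(y_s)=O(N)$ give
$$E|\Psi(y_s)-c_0d/y_s|\le o(d)+|J|+O(\sqrt N)=o(d).$$
The expectation in (7) is therefore at least $(1+\alpha-o(1))d$, and $2V\ge(\alpha-o(1))d$. Thus $\rho\le\kappa\sqrt d$ w.o.p., which completes the proof of Theorem 3. □

## 5. CONCLUSIONS

For uniformly random sum queries, the classical auditor falls short of $n$ by $(1/6+o(1))n^42^{-n}$ queries in expectation. For uniform data and $(\ln n)^{15}/n\le\sigma\le1$, protecting every record against intervals shorter than $\sigma$ costs $(1+o(1))(6/\pi)^{1/3}(\sigma n)^{2/3}$ further queries. This cost is unavoidable when the breach probability tends to zero.

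Interval privacy keeps values possible but does not control their posterior probabilities. Our results therefore do not settle utility under the probabilistic compromise of [9]. We also leave open other query and data distributions, and the cost of implementing the auditor.

## APPENDIX

## A. PROOF OF LEMMA 1

PROOF. Let $X$ be an $M\times p$ random sign matrix with $0\le M-p\le n^{0.7}$, and let $P$ project onto the orthogonal complement of its columns. We first show by a standard resolvent argument that $\|Pe_k\|\le n^{-1/8}$ w.o.p.

Let $v$ be row $k$ of $X$, viewed as a column vector, and let $Y$ consist of the other rows. Put $\nu=n^{1/3}$ and $H=(Y^TY+\nu I)^{-1}$. Since $P\preceq I-X(X^TX+\nu I)^{-1}X^T$, the Sherman–Morrison formula gives
$$\|Pe_k\|^2\le\frac1{1+v^THv}.\tag{8}$$

Put $\tau=E\operatorname{tr}H$. Let $y_j$ be column $j$ of $Y$, and let $Y_j$ consist of the other columns. By the Schur complement formula,
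$$1/H_{jj}=\nu+\nu\,y_j^T(Y_jY_j^T+\nu I)^{-1}y_j.$$
Taking expectations and using eigenvalue interlacing,
$$E[1/H_{jj}]=\nu+(M-p)+\nu E\operatorname{tr}(Y_j^TY_j+\nu I)^{-1}\le\nu+(M-p)+\nu\tau.$$
Jensen's inequality now yields $\tau\ge p/(\nu+M-p+\nu\tau)$. If $\tau\le n^{1/3}$, the denominator is at most $2n^{0.7}$. So in all cases $\tau\ge n^{0.3}/3$.

Changing one row of $Y$ changes $\operatorname{tr}H$ by at most $1/\nu$. By McDiarmid's inequality, w.o.p.
$$\operatorname{tr}H\ge\tau-\ell\sqrt n/\nu\ge n^{0.3}/4.$$
As $v$ is independent of $H$ and $\|H\|\le1/\nu$, (F4) applied to $H^{1/2}$ gives $v^THv\ge n^{1/4}$ w.o.p. The claim follows from (8).

Apply the claim to $\Pi$, and to each projection $P_j$ onto $\{\xi_l:l\in B\setminus\{j\}\}^\perp$. The latter has rank at least $D$ and is independent of $\xi_j$. By (F4), w.o.p. for all $j$ and $k$,
$$\|P_j\xi_j\|\ge\sqrt D-\ell\ge\sqrt N/2,\qquad|\langle P_je_k,\xi_j\rangle|\le\ell n^{-1/8}.$$
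The first bound proves linear independence. The bounds on the dual basis follow from $b_j=P_j\xi_j/\|P_j\xi_j\|^2$. □

## B. PROOF OF LEMMA 2

PROOF. Divide the elements of $\mathcal U$ by $2\sqrt N$, so that they lie in the unit ball. Replace $\Theta$ and $\mathcal U$ by $n^{-2}$-nets contained in them, of size $e^{O(N\ell)}$. This changes the value on the left of (4), and the expectation on the right, by $O(1/n)$. Put
$$\mu=\frac{\ell^7n^{-1/8}}{\sqrt N},\qquad\beta=n^{1/24}\sqrt N,\qquad\lambda=\frac d{\ell\sqrt N}.$$
Then $\lambda\le\beta\le1/\mu$. For all points of the nets,
$$|\theta_ku_j|\le\mu,\qquad\sum_{k,j}|\theta_ku_j|^3\le\mu.$$

**Smoothing:** Let $a$ index the minimizing variable and $b$ the maximizing one. For a real matrix $X$, put $Z_{ab}=\langle\theta,Xu-t\xi\rangle$ and
$$\varphi(X)=-\frac1\beta\ln\sum_a\Big(\sum_be^{\beta Z_{ab}}\Big)^{-1}.$$
This function differs from $\min_a\max_bZ_{ab}$ by $O(N\ell/\beta)$, and it is 1-Lipschitz in the Hilbert–Schmidt norm. The numbers $\pi_{ab}=\partial\varphi/\partial Z_{ab}$ form a probability distribution.

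Fix an entry $(k,j)$ of $X$, and let $\partial$ denote differentiation in it. Put $\omega_{ab}=\theta_ku_j$. Let $\bar\omega$ be its mean under $\pi$, and $\bar\omega_a$ its conditional mean given $a$. Direct differentiation gives
$$\partial\varphi=\bar\omega,\qquad\partial\ln\pi_{ab}=\beta(\omega_{ab}-2\bar\omega_a+\bar\omega),\qquad\partial\bar\omega_a=\beta\operatorname{Var}_\pi(\omega\mid a).$$
Put $\Delta_{kj}=\sum_{a,b}\pi_{ab}|\omega_{ab}|^3$, so that $\sum_{k,j}\Delta_{kj}\le\mu$. The Hölder and Jensen inequalities give $|\partial^i\varphi|\le C\beta^{i-1}\Delta_{kj}^{i/3}$ for $i=1,2,3$. Hence $\Phi=e^{-\lambda\varphi}$ satisfies
$$|\partial^3\Phi|\le C\lambda\beta^2\,\Phi\,\Delta_{kj}.\tag{9}$$
Also $|\partial\ln\Phi|\le1$ and $|\partial\ln\pi_{ab}|\le4$. Moving the entry by at most 2 therefore changes $\Phi\Delta_{kj}$ by a factor of at most $e^{10}$.

**Interpolation:** Let $G$ be an independent standard Gaussian matrix, and put $X_s=\sqrt s\,\Xi+\sqrt{1-s}\,G$. Gaussian integration by parts gives, for $0<s<1$,
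$$\frac d{ds}E\Phi(X_s)=\frac12\sum_{k,j}E\big[s^{-1/2}\Xi_{kj}\,\partial_{kj}\Phi(X_s)-\partial_{kj}^2\Phi(X_s)\big].$$
For a uniform sign $\zeta$ and a smooth function $f$,
$$|E\zeta f(\zeta)-Ef'(\zeta)|\le\sup_{[-1,1]}|f''|.$$
Apply this to $\partial_{kj}\Phi(X_s)$ as a function of $\Xi_{kj}$. By (9) and the remark after it, each summand is at most $C\lambda\beta^2E[\Phi\Delta_{kj}]$ in absolute value. Summing gives
$$\Big|\frac d{ds}\ln E\Phi(X_s)\Big|\le C\lambda\beta^2\mu.$$
Gaussian concentration gives $E\Phi(G)\le\exp(-\lambda E\varphi(G)+\lambda^2/2)$. By Markov's inequality,
$$\Pr\{\varphi(\Xi)\le E\varphi(G)-C\beta^2\mu-\lambda\}\le e^{-\lambda^2/2}\le e^{-d/(5\ell^6)}.\tag{10}$$

**Gaussian comparison:** Let $\gamma$ be an independent standard normal. The covariance of $\langle\theta,Gu\rangle+\gamma\|u\|$ exceeds that of $\langle h,u\rangle+\|u\|\langle\theta,g\rangle$ by
$$(1-\langle\theta,\theta'\rangle)(\|u\|\|u'\|-\langle u,u'\rangle)\ge0.$$
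This vanishes when $\theta=\theta'$ or $u=u'$. So (F5) applies for either order of optimization, with offsets $-t\langle\theta,\xi\rangle$. Dropping the term $\gamma\|u\|$ costs at most 1 in expectation.

Combining this with (10), the total loss is
$$O(1+N\ell/\beta+\beta^2\mu+\lambda)=O(\lambda).$$
Multiplying back by $2\sqrt N$ makes it $O(d/\ell)$, which proves (4). □
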